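# On the Hardness of Highly Modular Random SAT Beyond Resolution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mull, Fremont, and Seshia proved that random formulas from the community attachment model are hard for resolution when there are few communities ($n^\alpha$ with $\alpha<1/10$, for 3-SAT). We ask whether any other algorithm or proof system can exploit the communities. We consider constant clause density, communities of polynomial size, and a sufficiently small constant fraction of bridge clauses. In this regime we give a non-uniform reduction from uniform random $k$-SAT. It shows that under Feige's hypothesis for circuits, no polynomial-size refuter does noticeably better than searching for a contradiction of constant size. For 3-SAT with $c$ communities the best success probability is then $\Theta(\min\{1,c^{10}/n^9\})$, so hardness extends to $o(n^{9/10})$ communities and no further. The nondeterministic form of the hypothesis gives the same conclusion for every proof system. Our main tool is an unconditional amplification theorem. Any circuit refuting an inverse polynomial fraction of random $k$-CNF formulas, not counting those with small contradictions, can be converted into one refuting half of them, with polynomial overhead and only a constant factor more clauses.

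## 1 Introduction

SAT solvers based on conflict-driven clause learning (CDCL) routinely handle industrial formulas far larger than the random formulas that defeat them. One proposed explanation is *community structure*: the variables of an industrial formula tend to split into groups with few clauses between them [4]. The *community attachment* model of Giráldez-Cru and Levy [12] isolates this feature. It divides $n$ variables into $c$ communities and places each random clause inside one community with probability $p$. The remaining clauses are *bridges*.

Mull, Fremont, and Seshia [17] showed that this structure need not help CDCL. For any $p$, unsatisfiable 3-CNF formulas from the model with $O(n)$ clauses and $c=O(n^\alpha)$, $\alpha<1/10$, require exponentially long resolution proofs with high probability. They asked how many more communities can be allowed. Their experiments also suggested that difficulty depends mostly on the community size $n/c$. Later work showed that the satisfiability threshold vanishes for communities of size $o(\log n)$ [5], gave resolution lower bounds for hierarchical communities [15], and found constant-size contradictions in a geometric model [6].

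These lower bounds leave open the possibility that communities are useful and resolution is the wrong tool. To rule this out one needs a reduction, and the natural starting point is Feige's hypothesis that uniform random formulas of constant density are hard to refute [9]. The argument of [17] does contain a reduction, but it starts from density about $c^{k-1}$. This is unbounded when $c$ grows. For $k=3$ and $c\gg n^{1/4}$ it is high enough for polynomial-time refutation [10].

The question is nontrivial even without bridges. A solver that refutes a conjunction of $c$ independent formulas need not say which one is unsatisfiable. A hybrid argument extracts a refuter for a single formula, but with success probability only about $1/c$, which Feige's hypothesis does not exclude. Indeed, a random 3-CNF formula on $s$ variables has an eight-clause contradiction with probability $\Theta(s^{-9})$. So we need an amplification theorem that can tell such accidents from real algorithmic progress.

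Hardness amplification is known for errorless heuristics if the problem may be changed [7], and for specific problems such as planted clique [13] and sparse LPN [1]. The closest result in spirit is that of Nagda and Raghavendra [18], who determine the optimal distinguishing advantage for planted clique under the planted clique hypothesis. We know of no such result for refuting random $k$-SAT. In this paper, for every $k\ge3$, we:

- Amplify inverse polynomial success on formulas without small contradictions to success $1/2$, using a non-uniform reduction that keeps the density constant (Theorem 1).
- Reduce uniform random $k$-SAT on $n/c$ variables to refuting a noticeable fraction of modular formulas without constant-size contradictions. This requires constant density $\Delta$, $c\le n^{1-\Omega(1)}$, and $1-p\le\delta_k\Delta^{-8}$ for a constant $\delta_k>0$ (Theorem 2).
- Determine, in that regime and under Feige's hypothesis for circuits, the best success probability of a polynomial-size refuter up to a constant factor. For $k=3$ it tends to zero exactly when $c=o(n^{9/10})$ (Theorem 3).
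- Show unconditionally that, in that regime and below that threshold, the model with known communities has the same circuit complexity as uniform random $k$-SAT on $n/c$ variables, up to polynomial factors in size and constant factors in density (Theorem 4).

Section 2 gives background, Section 3 proves the amplification theorem, and Section 4 applies it to communities. Section 5 discusses limitations. Routine counting arguments are in Appendix A.

## 2 Background

### 2.1 SAT

Fix $k\ge3$. A *clause* is an ordered $k$-tuple of literals on distinct variables, and a *formula* is a list of clauses. Clauses in different positions count as different. For a subformula $T$, let $|T|$ be its number of clauses and $V(T)$ its set of variables. Two clauses are adjacent if they share a variable, which defines connectedness and components. A clause is *inside* a set $W$ if all its variables are in $W$. A *restriction* $\sigma$ is a partial assignment, and $|\sigma|$ is the number of variables it assigns.

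A minimally unsatisfiable formula is connected and has at least $2^k$ clauses. By Tarsi's lemma [2], it has more clauses than variables.

### 2.2 Refuters

Every result below has two readings: one in which all circuits are deterministic, and one in which all are nondeterministic. We write $|A|$ for the size of a circuit $A$.

**Definition 1.** A **refuter** is a circuit that accepts no satisfiable formula. A **$\sigma$-refuter** is a circuit that accepts no formula having a satisfying assignment that extends $\sigma$.

A sound solver with a polynomial time limit gives deterministic refuters of polynomial size. A proof system with a polynomial bound on proof length gives nondeterministic ones. Our constructions use random choices, which we then fix by averaging. They are sound for every outcome of these choices.

### 2.3 Random SAT Instances

Let $\mathcal C$ be the set of clauses over $x_1,\dots,x_s$, and let $F_k(s,m)$ be the uniform distribution on $\mathcal C^m$.

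**Definition 2.** $R_k(s,\Delta)$ is the least size of a refuter accepting a formula from $F_k(s,\lceil\Delta s\rceil)$ with probability at least $1/2$, or $\infty$ if there is none. **Feige's hypothesis for circuits** states that $R_k(s,\Delta)=s^{\omega(1)}$ for every constant $\Delta$.

For $k=3$ and deterministic circuits, this is the non-uniform form of the first hypothesis in [9]. The nondeterministic version goes back to O'Donnell (see [16]).

**Definition 3 ([12]).** Partition $n$ variables into $c\ge k$ communities of size $s=n/c$. A formula from the **community attachment model** $F_k(n,m,c,p)$ has $m$ independent clauses. With probability $p$, a clause is uniform among those inside a community. Otherwise it is a uniform **bridge**, a clause with variables in $k$ different communities.

We also allow $c=p=1$, which gives $F_k(n,m)$. We keep the partition fixed, so circuits may depend on it. By averaging, our lower bounds also hold for a random hidden partition. The expected modularity is at least $p-1/c$ [12], so highly modular formulas are obtained by taking $p$ near $1$.

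### 2.4 Global Functions

Give $\Omega^m$ the uniform measure, where $\Omega$ is finite. A function $f:\Omega^m\to\mathbb R$ has an orthogonal Efron–Stein decomposition $f=\sum_d f^{=d}$ with $f^{=0}=\mathbb E f$. If $\psi'$ is obtained from a uniform $\psi$ by independently keeping each coordinate with probability $\rho$ and resampling it otherwise, then

$$\mathbb E[f(\psi)f(\psi')]=\sum_d\rho^d\|f^{=d}\|_2^2. \tag{1}$$

We use the level-$d$ inequality of Keller, Lifshitz, and Marcus.

**Lemma 1 ([14, Theorem 1.5], with $r=2$).** *There is an absolute constant $C_0$ with the following property. Let $f:\Omega^m\to\{0,1\}$ have mean $\alpha>0$. Suppose that for every $j$, fixing any $j$ coordinates in any way leaves a function of mean at most $2^j\alpha$. Then for $1\le d\le\frac14\ln(1/\alpha)$,*

$$\|f^{=d}\|_2^2\le\alpha^2\left(\frac{C_0\ln(1/\alpha)}{d}\right)^d.$$

## 3 Hardness Amplification

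In this section $s$ is sufficiently large, and implicit constants may depend on all fixed parameters. The argument has three steps:

1. Show that a restriction of size $O(s^{0.45})$ can be simulated by identifying variables, so that it suffices to build a $\sigma$-refuter.
2. Raise the success probability from $s^{-a}$ to $s^{-1/10}$ by fixing $O(\log s)$ clauses.
3. Raise it to $0.9$ by assembling an accepted formula one clause at a time.

Steps 1 and 2 are computational counterparts of two ideas of Friedgut [11]: trading unit clauses for random clauses, and boosting a property with a small satisfiable formula.

### 3.1 Simulating Restrictions

We use a closure operation of a kind familiar in proof complexity [3].

**Definition 4.** Let $W$ be a set of variables. If a clause has exactly one variable in $W$, its other $k-1$ variables form its **tail**. The set $W$ is **closed** in a formula if:

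- (i) every clause has $0$, $1$, or $k$ variables in $W$;
- (ii) the tails of different clauses are disjoint;
- (iii) a clause with no variable in $W$ has at most one variable in each tail.

If $W$ is not closed, let $Q$ consist of one clause violating (i), or two clauses violating (ii) or (iii). A *growth step* replaces $W$ by $W\cup V(Q)$. The set $Q$ is connected, and none of its clauses is inside $W$. It contributes at most $k-2$ new variables if $|Q|=1$ and at most $2k-3$ if $|Q|=2$, so

$$|V(Q)\setminus W|\le(k-\tfrac32)|Q|. \tag{2}$$

**Lemma 2.** *Every set $Z$ has a least closed superset $\mathrm{cl}(Z)$, and every maximal sequence of growth steps from $Z$ ends there.*

*Proof.* It suffices to show that in a growth step, $Q$ is inside every closed $W'\supseteq W$. For a violation of (i) this is immediate. Suppose $Q$ has two clauses. If one is inside $W'$, the other has at least two variables in $W'$ and so is inside it too. If neither is inside $W'$, each has at most one variable in $W'$. They then violate (ii) or (iii) for $W'$, which is impossible. ∎

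**Definition 5.** A **merging** is a map $\pi$ from a set $U$ of variables, $s/2\le|U|\le s$, to literals over $x_1,\dots,x_s$, whose blocks have size at most $k$. A **block** is a nonempty set of the form $\pi^{-1}(\{x_j,\neg x_j\})$. We write $\Omega_\pi$ for the set of clauses over $U$ with variables in $k$ different blocks. Substitution extends $\pi$ to a map $\Omega_\pi\to\mathcal C$.

Suppose $W$ is closed in a formula on $s$ variables and $|W|\le s/2$. Let $E$ list the clauses meeting $W$, with their positions. We associate to $(W,E)$ a merging $\pi$ on the complement of $W$. Its blocks are the tails and the remaining single variables. In each clause with a tail, we choose signs so that the first two tail literals have opposite images. This is possible by (ii) and because $k\ge3$.

**Lemma 3.** *With this notation:*

- *(a) Suppose an assignment $\sigma$ to $W$ satisfies the clauses inside $W$, and $\psi$ is a list of clauses from $\Omega_\pi$ with $\pi(\psi)$ satisfiable. Then $\sigma$ extends to an assignment satisfying $E$ and $\psi$.*
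- *(b) Fix $Z$, draw a formula from $F_k(s,m)$, and let $W=\mathrm{cl}(Z)$. Conditioned on any value of $(W,E)$ with $|W|\le s/2$, the other clauses are independent and uniform in $\Omega_\pi$.*

*Proof.* For (a), pull a satisfying assignment of $\pi(\psi)$ back through $\pi$. This satisfies $\psi$, and in every tail it makes one of the first two literals true.

For (b), the other clauses lie in $\Omega_\pi$ by (iii). Conversely, fill their positions with any clauses from $\Omega_\pi$. Then $W$ is still closed. The growth steps leading from $Z$ to $W$ use only clauses of $E$, so they remain valid. By Lemma 2 the new formula has the same $(W,E)$. ∎

**Lemma 4.** *Let $\pi$ be a merging and $m=O(s)$. There are $m'=O(s)$ and a randomized polynomial-size circuit that, given $\varphi\in\mathcal C^{m'}$, either fails or outputs $\psi\in\Omega_\pi^m$ such that every clause of $\pi(\psi)$ occurs in $\varphi$. For uniform $\varphi$ it fails with probability $o(1)$, and conditioned on not failing its output is uniform.*

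*Proof.* A clause has at most $k^k$ preimages. For each input clause choose a uniform $j\in\{1,\dots,k^k\}$, and emit its $j$th preimage if there is one. Each member of $\Omega_\pi$ is emitted with probability $1/(k^k|\mathcal C|)$. Since $|\Omega_\pi|\ge2^k(s/2-k^2)^k\ge3^{-k}|\mathcal C|$, something is emitted with probability at least $(3k)^{-k}$. Take $m'=2(3k)^k(m+s)$, output the first $m$ emitted clauses, and apply a Chernoff bound. ∎

**Lemma 5.** *Let $m=O(s)$ and $|\sigma|=O(s^{0.45})$. If a $\sigma$-refuter $A$ accepts a formula from $F_k(s,m)$ with probability at least $0.9$, then $R_k(s,\Delta')\le|A|s^{O(1)}$ for some constant $\Delta'$.*

*Proof.* Let $Z$ be the domain of $\sigma$, and let $w=|Z|+1$. The expected number of clauses with at least two variables in $Z$ is $O(mw^2/s^2)$. The expected number of pairs violating (ii) or (iii) is $O(m^2w^2/s^3)$. Both are $o(1)$. So we can fix a value of $(W,E)$ with $W=Z$, with no clause inside $W$, and with conditional acceptance probability at least $0.8$.

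Given $\varphi$, use Lemma 4 to fill the remaining positions with a list $\psi$ of clauses from $\Omega_\pi$, rejecting if it fails. Then run $A$. By Lemma 3(b), we accept with probability at least $0.8-o(1)$. If $\varphi$ is satisfiable then so is $\pi(\psi)$, and $A$ rejects by Lemma 3(a). ∎

### 3.2 Fixing a Few Clauses

For use in Section 4, we start from a circuit whose input is viewed through a merging. Ordinary refuters correspond to the identity merging.

**Definition 6.** A formula on $s$ variables is **locally satisfiable** if every subformula with at most $\ln^2s$ clauses is satisfiable. A circuit on $\Omega_\pi^m$ is **sound for $\pi$** if it accepts $\psi$ only when $\pi(\psi)$ is unsatisfiable. Its **yield** is the fraction of $\psi\in\Omega_\pi^m$ such that $\psi$ is accepted and $\pi(\psi)$ is locally satisfiable.

**Lemma 6.** *Let $a>0$ be constant and $m=O(s)$. Suppose a circuit $A$ on $\Omega_\pi^m$ is sound for $\pi$ and has yield at least $s^{-a}$. Then for some $\sigma$ with $|\sigma|=O(\log s)$ and some $m'=O(s)$, a $\sigma$-refuter of size $|A|s^{O(1)}$ accepts a formula from $F_k(s,m')$ with probability at least $s^{-1/10}$.*

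*Proof.* Let $G$ be the set of lists counted by the yield. Choose a set $I$ of positions and values $H\in\Omega_\pi^I$ maximizing

$$2^{-|I|}\Pr[\psi\in G\mid\psi_I=H].$$

Comparison with $I=\emptyset$ shows that the maximum is at least $s^{-a}$, so $|I|\le a\log_2s\le\ln^2s$. Since $H$ is part of a member of $G$, the formula $\pi(H)$ is satisfiable. Let $\sigma$ be a satisfying assignment to its variables.

Let $f$ be the indicator of $G$ with $\psi_I$ fixed to $H$. Its mean $\alpha$ is at least $s^{-a}$, and by maximality it satisfies the hypothesis of Lemma 1. Put $\lambda=\ln(1/\alpha)$ and $K=\lceil\max\{e^4,20C_0a\}\rceil$.

Draw $K$ independent uniform candidates from $\Omega_\pi$ for each position outside $I$. A *selection* picks one candidate per position. Let $g$ be the average of $f$ over all selections, so that $\mathbb Eg=\alpha$. Two independent random selections pick the same candidate at each position with probability $1/K$. We apply (1), using Lemma 1 for $d\le\lambda/4$ and $\sum_d\|f^{=d}\|_2^2=\alpha$ for larger $d$:

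$$\mathbb Eg^2=\sum_dK^{-d}\|f^{=d}\|_2^2\le\alpha^2e^{C_0\lambda/K}+K^{-\lambda/4}\alpha\le2\alpha^2s^{1/20}.$$

By the Paley–Zygmund inequality, $g\ge\alpha/2$ with probability at least $s^{-1/20}/8$.

The new circuit obtains the candidates from its input $\varphi$ by Lemma 4. It tries $\lceil s^{a+1}\rceil$ random selections, completes each with $H$, and accepts if $A$ accepts any of them. It accepts with probability at least $(1-o(1))s^{-1/20}/8\ge s^{-1/10}$. An assignment that extends $\sigma$ and satisfies $\varphi$ also satisfies the image of every list tried. So the circuit is a $\sigma$-refuter. ∎

### 3.3 Assembling an Accepted Formula

We now sample a uniformly random accepted formula one clause at a time. Most clauses are taken from the input. The exceptions are few, and their distributions are spread out enough that a short random restriction can satisfy them. Steering a product distribution by sampling completions is an idea from work on computational concentration of measure [8]. Here we must also ensure that the altered coordinates preserve satisfiability.

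**Lemma 7.** *Let $m=O(s)$ and $|\sigma|=O(\log s)$. Suppose a $\sigma$-refuter $A$ accepts a formula from $F_k(s,m)$ with probability at least $s^{-1/10}$. Then for some $\sigma'$ with $|\sigma'|=O(s^{0.45})$, a $\sigma'$-refuter of size $|A|s^{O(1)}$ accepts a formula from $F_k(s,100m)$ with probability at least $0.9$.*

*Proof.* Let $u=1/|\mathcal C|$ and $M=s^4|\mathcal C|$, and write $|\xi|$ for the total mass of a measure $\xi$. The following algorithm reads a stream $\varphi$ of independent uniform clauses and a stream $L$ of independent uniform literals.

> **Algorithm 1.** For $i=1,\dots,m$:
>
> 1. Sample uniform completions of $C_1,\dots,C_{i-1}$ until $A$ has accepted $M$ of them. Let $\hat\nu_i$ be the empirical distribution of the $i$th clauses of these $M$ formulas.
> 2. Set $\beta=\min\{\hat\nu_i,4u\}$ pointwise, $\xi=\hat\nu_i-\beta$, and $q_i=|\xi|$. Call a literal *light* if the clauses containing it have $\xi$-mass at most $q_is^{-3/5}$. The *key* of a clause is its first light literal, if any. Let $\xi'$ and $\xi''$ be the parts of $\xi$ on clauses with and without a key.
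> 3. Take one of three branches.
>    - (a) With probability $|\beta|$: read clauses from $\varphi$, keeping $C$ with probability $\beta(C)/(4u)$. Let $C_i$ be the first one kept.
>    - (b) With probability $|\xi'|$: read literals from $L$, keeping $\ell$ with probability $\xi'(\text{key}=\ell)/(q_is^{-3/5})$. Draw $C_i$ from $\xi'$ conditioned on its key being the first literal kept.
>    - (c) With probability $|\xi''|$: draw $C_i$ from $\xi''/|\xi''|$.

The branches produce clauses distributed proportionally to $\beta$, $\xi'$, and $\xi''$, so $C_i$ is a sample from $\hat\nu_i$. Let $\nu_i$ be the true distribution of the $i$th clause of a uniform accepted completion. Averaging over line 1, $C_i$ has distribution $\nu_i$ given the earlier rounds. Hence the output is exactly uniform over the formulas accepted by $A$. Also, by Cauchy–Schwarz,

$$\mathbb E\|\hat\nu_i-\nu_i\|_1\le\sqrt{|\mathcal C|/M}=s^{-2}. \tag{3}$$

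Let $\mu_i$ be the fraction of completions of $C_1,\dots,C_{i-1}$ that $A$ accepts. This prefix has density $\mu_i/\mu_1$ with respect to a uniform prefix, so

$$\mathbb E[1/\mu_i]\le1/\mu_1\le s^{1/10}. \tag{4}$$

*Calls to $A$.* By (4), their expected number is at most $mMs^{1/10}$.

*Clauses read.* In branch (a), each clause read is kept with probability $|\beta|/4$. The branch is taken with probability $|\beta|$. So a round reads at most $4$ clauses in expectation.

*Literals read.* In branch (b), each literal read is kept with probability $|\xi'|/(2q_is^{2/5})$. So round $i$ reads at most $2s^{2/5}\,\mathbb Eq_i$ literals in expectation. For all $x\ge0$ we have $\max\{x-4,0\}\le x\ln x-x+1$. Applying this to $x=\nu_i(C)/u$ and summing over $C$ gives

$$q_i\le\sum_C\nu_i(C)\ln\frac{\nu_i(C)}u+\|\hat\nu_i-\nu_i\|_1.$$

By the chain rule for relative entropy and (3), $\sum_i\mathbb Eq_i\le\ln(1/\mu_1)+ms^{-2}$. The expected number of literals read is therefore $O(s^{2/5}\log s)$.

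*Branch (c).* At most $ks^{3/5}$ literals are not light. So the clauses without a key form a fraction $O(s^{-2k/5})=O(s^{-6/5})$ of $\mathcal C$. Since $\nu_i\le u/\mu_i$ pointwise, (3) and (4) bound the probability of ever taking branch (c) by

$$O\big(m\,s^{-6/5}s^{1/10}+ms^{-2}\big)=o(1).$$

Let $w=\lfloor s^{0.45}\rfloor$. Call a run *successful* if:

- it never takes branch (c);
- it uses at most $mMs$ calls, $100m$ clauses, and $w$ literals;
- the first $w$ literals of $L$ are on distinct variables not assigned by $\sigma$.

The last condition fails with probability $O(w^2/s)=o(1)$. By Markov's inequality, a run is successful with probability at least $0.96-o(1)$. Fix $L$ and the internal coins so that the probability over $\varphi$ is at least $0.9$. Let $\sigma'$ extend $\sigma$ by making the first $w$ literals true.

A successful run produces a formula accepted by $A$ in which each clause occurs in $\varphi$ or is satisfied by $\sigma'$. The existence of such a formula implies that no extension of $\sigma'$ satisfies $\varphi$. In the nondeterministic case, the new circuit guesses such a formula and checks it. In the deterministic case, it runs Algorithm 1 within the stated limits and accepts if the run is successful. The probabilities used range over a fixed set of polynomial size, so with the coins fixed, each random decision is a table lookup. ∎

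Applying Lemmas 6, 7, and 5 in that order proves the main result of this section.

**Theorem 1.** *For all constants $k\ge3$ and $a,\Delta>0$ there is a constant $\Delta'$ such that the following holds for sufficiently large $s$. Let $m\le\Delta s$ and let $\pi$ be a merging. If a circuit $A$ on $\Omega_\pi^m$ is sound for $\pi$ and has yield at least $s^{-a}$, then*

$$R_k(s,\Delta')\le|A|\,s^{O(1)}.$$

## 4 Hardness of Modular Instances

Fix constants $\Delta\ge1$, $0<\gamma<1$, and $a>0$. Throughout this section $n$ is sufficiently large, and $\Phi$ is drawn from $F_k(n,m,c,p)$ with

$$m\le\Delta n,\qquad s=n/c\ge n^\gamma,\qquad1-p\le\delta:=\delta_k\Delta^{-8}. \tag{5}$$

The constant $\delta_k>0$ depends only on $k$ and is chosen below. Put $D=\lceil8(a+2)/\gamma\rceil$. Our plan is as follows:

1. Reveal the bridges, the small dense subformulas, and the closure of their variables.
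2. Show that the clauses inside this closure are satisfiable, unless $\Phi$ has a constant-size contradiction or a rare event occurs.
3. Replace the unrevealed parts of the communities by satisfiable ones, one at a time. Where this process gets stuck, Theorem 1 applies.

### 4.1 Counting Small Subformulas

For a subformula $T$, let $b(T)$ be its number of bridges and let $r(T)=(k-1)|T|+1-|V(T)|$. If $T$ is connected then $0\le r(T)\le k|T|$. Call $T$ **dense** if $|V(T)|\le(k-\frac54)|T|$. The next three lemmas are first-moment computations, proved in Appendix A.

**Lemma 8.** *There is $C_1=C_1(k)$ such that the expected number of connected subformulas $T$ of $\Phi$ with $|T|=t$, $b(T)=b$, and $r(T)=r$ is at most $n(C_1\Delta)^t(1-p)^b(t/s)^r$.*

**Lemma 9.** *For constant $t_0\ge1$, the probability that $\Phi$ has a minimally unsatisfiable subformula with between $t_0$ and $\ln^2n$ clauses is $O(ns^{-(k-2)t_0-2})$.*

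**Lemma 10.** *There is $0<\eta_k\le1/(2k)$ such that, with $\eta=\eta_k\Delta^{-4}$, the following holds. Call a formula on $s$ variables **sparse** if it has no dense subformula $T$ with $D<|T|\le\eta s$. For $m'\le2\Delta s$, a formula from $F_k(s,m')$ is sparse with probability $1-O(s^{-D/8})$.*

We choose $\delta_k$ small enough that, for all $\Delta\ge1$,

$$\delta\le\min\left\{\frac14,\ \frac{\eta}{32k\Delta},\ (2C_1\Delta)^{-8}\right\}.$$

### 4.2 Separating the Communities

First reveal the bridges and, for every other position, the community its clause belongs to. Call this information $X$. Given $X$, the formulas $\Phi_1,\dots,\Phi_c$ within the communities are independent, and $\Phi_i$ has distribution $F_k(s,m_i)$ for some $m_i$. Define:

- $Y_i$, the set of variables of community $i$ that occur in bridges;
- $T_i$, a largest subformula of $\Phi_i$ that has at most $D$ clauses and whose components are all dense (possibly empty, with ties broken by position);
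- $Z_i=V(T_i)$, and $W_i=\mathrm{cl}(Y_i\cup Z_i)$, with the closure taken in $\Phi_i$;
- $E_i$, the clauses of $\Phi_i$ meeting $W_i$, with their positions;
- $\psi_i$, the list of the remaining $m_i'$ clauses of $\Phi_i$.

**Definition 7.** The **record** of $\Phi$ consists of $X$ and, for each $i$, the triple $(Z_i,W_i,E_i)$ and a bit saying whether $\Phi_i$ is sparse. It is **typical** if for every $i$ the formula $\Phi_i$ is sparse, $m_i\le2\Delta s$, and $|Y_i|\le\eta s/16$.

The number $m_i$ is binomial with mean at most $\Delta s$. The number of bridges meeting community $i$ is binomial with mean at most $k\delta\Delta s\le\eta s/32$. By Chernoff bounds and Lemma 10, the record is typical with probability $1-o(n^{-a})$.

**Lemma 11.** *If the record is typical, then $|W_i|\le s/2$ for every $i$. Moreover, if $\pi_i$ is the merging associated to $(W_i,E_i)$, then $\pi_i(\psi_i)$ is locally satisfiable.*

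*Proof.* We have $|Y_i\cup Z_i|\le\eta s/8$. Suppose the growth steps from this set use at least $\eta s/2$ clauses, and stop as soon as they have. The number $t$ of clauses used then lies in $[\eta s/2,\eta s]$. By (2), they have at most $\eta s/8+(k-\frac32)t\le(k-\frac54)t$ variables, contradicting sparsity. Hence $|W_i|\le\eta s/8+k\eta s/2\le s/2$.

Now suppose that some $t\le\ln^2s$ clauses of $\psi_i$ have a minimally unsatisfiable image. By Tarsi's lemma they meet $v<t$ blocks. Say $j$ of these blocks are tails. Add the $j$ clauses of $E_i$ having those tails, and call the resulting subformula $T$. Since $j\le v<t$ and $k\ge3$,

$$|V(T)|\le v+(k-1)j\le(k-\tfrac54)(t+j).$$

So $T$ is dense and has a dense component $T'$.

No clause of $T'$ is inside $W_i$, while every clause of $T_i$ is. Thus each component of $T_i\cup T'$ is a union of dense subformulas with no clause in common, and so is dense. If $|T_i\cup T'|\le D$, this contradicts the choice of $T_i$. Otherwise it contradicts sparsity, because $|T_i\cup T'|\le D+2\ln^2s\le\eta s$. ∎

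The set $Z_i$ depends on all of $\Phi_i$, so revealing it biases $\psi_i$. The bias is limited because $Z_i$ has only polynomially many possible values.

**Lemma 12.** *Given a typical record, the lists $\psi_i$ are independent, and $\psi_i$ is uniform on a set $N_i\subseteq\Omega_{\pi_i}^{m_i'}$. Let $\theta=n^{-a-2-kD}$. The probability that the record is typical and some $N_i$ has density less than $\theta$ in $\Omega_{\pi_i}^{m_i'}$ is $o(n^{-a})$.*

*Proof.* Fix $X$. The remaining data about community $i$ are a function of $\Phi_i$ alone, so conditioning on them preserves independence and uniformity.

Fix $i$ and a set $z$ of at most $kD$ variables in community $i$. Partition all values of $\Phi_i$ into classes according to $W=\mathrm{cl}(Y_i\cup z)$ and the list $E$ of clauses meeting $W$. By Lemma 3(b), a class with $|W|\le s/2$ is a copy of a full product $\Omega_\pi^{m'}$. For a typical record with $Z_i=z$, the set $N_i$ is the part of such a class on which $\Phi_i$ is sparse and $Z_i=z$.

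The classes are disjoint, so the parts having density below $\theta$ in their classes have total probability at most $\theta$. There are $O(n^{1+kD})$ pairs $(i,z)$, and a union bound finishes the proof. ∎

### 4.3 Satisfying the Bridges

The **core** of $\Phi$ consists of the bridges and the clauses inside the sets $W_i$. It is determined by the record, and all its variables lie in $\bigcup_iW_i$.

**Lemma 13.** *With probability $1-n^{-\omega(1)}$, every component of the core has fewer than $h=\lfloor\ln^2n\rfloor$ clauses.*

*Proof.* Build the core in batches. Add first the individual bridges, then the components of the $T_i$, then the sets used in growth steps, and finally the remaining core clauses one at a time. Each batch $Q$ is connected and has at most $D$ clauses. It introduces at most $(k-\frac54)|Q|+2b(Q)$ new variables, by density in the second stage and by (2) in the third.

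Adding a batch joins it to at most $kD$ existing components, whose variable sets are disjoint. By induction, at every stage each component $T$ satisfies

$$|V(T)|\le(k-\tfrac54)|T|+2b(T),\qquad\text{and hence}\qquad r(T)+2b(T)\ge|T|/4.$$

The first component to reach $h$ clauses, if there is one, has size $t\in[h,kDh]$. In this range $t/s\le\sqrt\delta$. So when $r+2b\ge t/4$, the bound of Lemma 8 is at most

$$n(C_1\Delta)^t\delta^{t/8}\le n2^{-t}.$$

Summing over the $O(h^3)$ choices of $(t,b,r)$ gives $n^{-\omega(1)}$. ∎

### 4.4 Proving the Lower Bound

**Theorem 2.** *For all constants $k\ge3$, $\Delta\ge1$, $0<\gamma<1$, and $a>0$ there are constants $D$ and $\Delta'$ such that the following holds for sufficiently large $n$. Draw $\Phi$ from $F_k(n,m,c,p)$ with parameters satisfying (5). If a refuter $A$ has*

$$\Pr[A\text{ accepts }\Phi,\text{ and every subformula of at most }D\text{ clauses is satisfiable}]\ge n^{-a},$$

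*then $|A|\ge R_k(n/c,\Delta')/n^{O(1)}$.*

*Proof.* Call a record *good* if it is typical, each $N_i$ has density at least $\theta$, and the core is satisfiable. Apply Lemma 13, and Lemma 9 with $t_0=D+1$. They show that, except with probability $o(n^{-a})$, an unsatisfiable core contains an unsatisfiable subformula of at most $D$ clauses. Together with Lemma 12 and the bound on atypical records, this shows that with probability at least $\epsilon=n^{-a}/2$ the record is good and $A$ accepts.

Fix a good record under which $A$ accepts with conditional probability at least $\epsilon$, and put $\tau=\epsilon/(4c)$. For lists $g_j\in\Omega_{\pi_j}^{m_j'}$, let $P(g_1,\dots,g_i)$ be the acceptance probability when $\psi_j=g_j$ for $j\le i$ and the later $\psi_j$ are independent and uniform in $N_j$. Call $(g_1,\dots,g_i)$ *viable* if every $\pi_j(g_j)$ is satisfiable and

$$P(g_1,\dots,g_i)\ge\epsilon-3i\tau.$$

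The empty sequence is viable, but no sequence of length $c$ is. Indeed, suppose every $\pi_j(g_j)$ is satisfiable. Take an assignment to $\bigcup_jW_j$ satisfying the core, and extend it within each community by Lemma 3(a). This satisfies the whole formula, so $P(g_1,\dots,g_c)=0<\epsilon-3c\tau$.

Hence some viable $(g_1,\dots,g_{i-1})$ with $i\le c$ has no viable extension. Write $P_0=P(g_1,\dots,g_{i-1})$ and $P_1(g)=P(g_1,\dots,g_{i-1},g)$.

There are $\exp(O(s\log s))$ lists $g\in\Omega_{\pi_i}^{m_i'}$. By Hoeffding's inequality and a union bound, we can fix $O(\tau^{-2}s\log s)$ samples of $(\psi_{i+1},\dots,\psi_c)$ whose empirical acceptance rate $\hat P(g)$ is within $\tau$ of $P_1(g)$ for every $g$. Let $B$ accept $g$ when

$$\hat P(g)\ge P_0-2\tau.$$

This is a monotone function of polynomially many calls to $A$. So $|B|\le|A|n^{O(1)}$, for both deterministic and nondeterministic circuits.

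*$B$ is sound for $\pi_i$.* If $B$ accepts $g$, then $P_1(g)\ge P_0-3\tau\ge\epsilon-3i\tau$. Since $g$ does not give a viable extension, $\pi_i(g)$ is unsatisfiable.

*$B$ has large yield.* The function $P_1$ takes values in $[0,1]$ and has mean $P_0\ge\tau$ on $N_i$. So $P_1(g)\ge P_0-\tau$ on at least a $\tau$ fraction of $N_i$, and $B$ accepts all such $g$. By Lemma 11, every member of $N_i$ has a locally satisfiable image. The yield is therefore at least

$$\tau\theta\ge s^{-(2a+4+kD)/\gamma}.$$

Since $m_i'\le2\Delta s$, Theorem 1 gives $R_k(s,\Delta')\le|B|s^{O(1)}$ for a constant $\Delta'$. ∎

Under Feige's hypothesis for circuits, then, checking all subformulas of at most $D$ clauses is optimal among polynomial-size refuters, up to an additive $n^{-a}$.

### 4.5 Deducing the Threshold on the Number of Communities

It remains to find how often that search succeeds. Let

$$\kappa=(k-2)2^k+1,$$

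so that $\kappa=9$ for $k=3$. In the terminology of Scott and Sorkin [19], $\kappa$ is the least *excess* of a minimally unsatisfiable formula. The next lemma is a case of their estimate for small subformulas. Appendix A adapts their proof to a fixed number of clauses.

**Lemma 14.** *A formula from $F_k(s,\lceil s/2\rceil)$ has an unsatisfiable subformula of $2^k$ clauses with probability $\Omega(s^{-\kappa})$.*

**Theorem 3.** *Assume (5) with $m=\lfloor\Delta n\rfloor$, and let $\Lambda=c^{\kappa+1}/n^\kappa$.*

- *(a) Under Feige's hypothesis for circuits, every polynomial-size family of refuters accepts $\Phi$ with probability $O(\Lambda)$.*
- *(b) Unconditionally, checking all subformulas of $2^k$ clauses refutes $\Phi$ with probability at least $(1-o(1))(1-e^{-\Omega(\Lambda)})$.*

*Thus, under the hypothesis, the best success probability is $\Theta(\min\{1,\Lambda\})$. It tends to $0$ if $c=o(n^{\kappa/(\kappa+1)})$, and to $1$ if $c=\omega(n^{\kappa/(\kappa+1)})$.*

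*Proof.* Note that $\Lambda=cs^{-\kappa}=ns^{-\kappa-1}$. By Lemma 9 with $t_0=2^k$,

$$\Pr[\Phi\text{ has an unsatisfiable subformula of at most }D\text{ clauses}]=O(\Lambda). \tag{6}$$

For (a), take $a=\kappa$. The hypothesis gives $R_k(s,\Delta')=n^{\omega(1)}$, since $s\ge n^\gamma$. So by Theorem 2, the accepted formulas outside the event in (6) have probability less than $n^{-\kappa}\le\Lambda$.

For (b), since $p\ge3/4$, with probability $1-o(1)$ every $m_i$ is at least $\lceil s/2\rceil$. Given such an $X$, apply Lemma 14 independently to the $c$ communities. ∎

*Remark.* The case $c=p=1$ concerns ordinary random 3-SAT. If polynomial-size circuits cannot refute half of all formulas at any constant density, then they cannot refute more than an $O(n^{-9})$ fraction. The exponent $9$ cannot be increased.

Finally, we compare the two models without any hypothesis.

**Theorem 4.** *Let $\Delta\ge1$ be constant, $1-p\le\delta_k\Delta^{-8}$, and $k\le c=o(n^{\kappa/(\kappa+1)})$. Let $R$ be the least size of a refuter accepting a formula from $F_k(n,\lfloor\Delta n\rfloor,c,p)$, with a fixed partition, with probability at least $1/2$. Then for some constant $\Delta'$ and sufficiently large $n$,*

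$$\frac{R_k(n/c,\Delta')}{n^{O(1)}}\ \le\ R\ \le\ 2R_k(n/c,\Delta/2)+n^{O(1)}.$$

*Proof.* Condition (5) holds with $\gamma=1/(\kappa+1)$, and the probability in (6) is $o(1)$. So Theorem 2 with $a=1$ gives the lower bound.

For the upper bound, with high probability each of the first two communities has at least $\lceil\Delta s/2\rceil$ clauses. Run an optimal refuter for uniform formulas on that many clauses from each. At least one run accepts with probability at least $3/4-o(1)$. ∎

In particular, the hypothesis in Theorem 3 is necessary as well as sufficient. If it fails at some constant density, then these modular formulas have polynomial-size refuters at a larger constant density, for infinitely many community sizes.

## 5 Discussion

For highly modular formulas, Theorem 4 gives a solver-independent form of the experimental observation in [17] that difficulty follows community size. Under Feige's hypothesis for circuits, the only noticeable advantage that many communities give an efficient refuter is more chances to find a constant-size contradiction. For 3-SAT those chances become significant at $n^{9/10}$ communities. Reading the theorems for nondeterministic circuits gives the same conclusion, under the nondeterministic hypothesis, for polynomial-length proofs in any system, including extended resolution.

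Our results do not subsume the resolution bound of [17], which needs no hypothesis and holds for every $p$. We need the fraction of bridges to be below a constant depending on $k$ and the density. We have not optimized this constant, and we make no claim about the value $p=0.9$ used in their experiments. With many bridges the closure of their variables can absorb whole communities, so a different reduction would be required.

The reduction is also non-uniform. Most importantly, it receives the satisfiable replacements $g_1,\dots,g_{i-1}$ as advice. It would be interesting to remove this advice, and to decide whether Theorem 1 holds with $\Delta'$ arbitrarily close to $\Delta$.

## A Deferred Proofs

*Proof of Lemma 8.* List a connected subformula in breadth-first order. Start with any clause, and number variables as they first appear. For $j=1,2,\dots$, append the unlisted clauses containing variable $j$, and call $j$ their *anchor*.

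Each of the $kt$ slots holds a new variable, the anchor of its clause, or another repeated variable. The number of slots of the last kind is $kt-|V(T)|-(t-1)=r$. The *pattern* of the list records the variable number in each slot and which clauses are bridges. It is determined by:

- the nondecreasing sequence of anchors, with at most $2^{(k+1)t}$ choices;
- the kinds of the slots, with at most $3^{kt}$ choices;
- the set of bridges, with at most $2^t$ choices;
- the numbers in the $r$ remaining slots, with at most $(kt)^r$ choices.

Fix a pattern and one of the at most $m^t$ sequences of distinct positions, and reveal those clauses in order. A random clause of either type has $j\ge1$ prescribed variables in prescribed slots with probability at most $n^{-1}(2/s)^{j-1}$. Indeed, its first prescribed slot is uniform over $n$ variables, and each further one is conditionally uniform over at least $s/2$ variables. So the pattern occurs with probability at most $(1-p)^bn^{-(t-1)}(2/s)^r$.

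Multiplying these bounds and using $r\le kt$ proves the lemma with $C_1=2^{k+2}(6k)^k$. ∎

*Proof of Lemma 9.* A minimally unsatisfiable subformula with $t$ clauses is connected, and Tarsi's lemma gives $r\ge(k-2)t+2$. By Lemma 8, the expected number of such subformulas is at most

$$(t+1)(kt+1)\,n(C_1\Delta)^t(t/s)^{(k-2)t+2}.$$

For $t\le\ln^2n$, the ratio of consecutive terms is $O(t/s)=o(1)$. So the sum is within a constant factor of the term $t=t_0$. ∎

*Proof of Lemma 10.* A dense subformula with $t\le\eta s$ clauses is inside some set of $v=\lfloor(k-\frac54)t\rfloor\le s/2$ variables. The probability that one exists is at most

$$\binom{m'}t\binom sv\left(\frac vs\right)^{kt}\le\left(\frac{2e\Delta s}t\right)^te^{kt}\left(\frac{kt}s\right)^{5t/4}=\left(C_2\Delta\,(t/s)^{1/4}\right)^t,$$

where $C_2$ depends only on $k$. Take $\eta_k=\min\{1/(2k),(2C_2)^{-4}\}$, so that the base is at most $1/2$. The terms with $t>\sqrt s$ then sum to $O(2^{-\sqrt s})$. For $D<t\le\sqrt s$ the base is $O(s^{-1/8})$, and these terms sum to $O(s^{-D/8})$. ∎

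*Proof of Lemma 14.* Take a complete decision tree of depth $k$ with distinct variables at its $2^k-1$ internal nodes. For each leaf, write the clause falsified by the path to it. Call the result a *tree formula*. It is unsatisfiable, it has $2^k$ clauses, and each of its variables occurs at least twice.

Let $N$ count the sets of positions whose clauses form a tree formula. Then

$$\mathbb EN=\Theta\big(s^{2^k}\cdot s^{2^k-1}\cdot s^{-k2^k}\big)=\Theta(s^{-\kappa}).$$

Consider two distinct such sets, where the second has $t\ge1$ positions outside the first. Each variable occurring only in the second appears at least twice in those $t$ positions, so there are at most $kt/2$ such variables. The number of overlap patterns is bounded, and therefore

$$\mathbb E\binom N2=O\Big(s^{-\kappa}\sum_{t=1}^{2^k}s^{t+kt/2-kt}\Big)=O(s^{-\kappa-1/2}).$$

The lemma follows from $\Pr[N>0]\ge\mathbb EN-\mathbb E\binom N2$. ∎
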